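# A Short Proof of the Verification Theorem for Langevin Temperature Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the entropy-regularized temperature control of Langevin diffusions. Gao, Xu and Zhou proved that a classical solution of the HJB equation with polynomial growth is the value function, and that a truncated exponential feedback is optimal. We give a shorter and more elementary proof under the same hypotheses. Optimality follows from Itô's formula at the exit time of a ball and a single monotone limit, with no moment estimates. Admissibility follows from a change of clock and Girsanov's theorem, in place of the theorems of Krylov and Stroock–Varadhan. The argument also gives the exact excess cost of every control and allows solutions of small exponential growth.

## 1. Introduction

Suppose one wishes to minimize a non-convex function $f$ on $\mathbb R^d$. A Langevin diffusion follows the gradient flow of $f$ and adds Brownian noise so that it can leave local minima. The strength of the noise is the *temperature*. Gao, Xu and Zhou [2] choose it by stochastic control in the exploratory framework of [12], where the temperature is randomized and its entropy is rewarded. Their main result is a verification theorem. It identifies any $C^2$ solution of the Hamilton–Jacobi–Bellman (HJB) equation of polynomial growth with the value function, and shows that the associated Gibbs feedback is optimal.

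The proof in [2] has two parts. The feedback is admissible by Krylov's existence theorem and the Stroock–Varadhan uniqueness theorem, both of which rest on deep $L^p$ estimates. For optimality, the authors bound the entropy and derive maximal moment estimates from the Burkholder–Davis–Gundy inequality. They then discard the controls of infinite entropy cost and remove two cutoffs in turn, each time by dominated and monotone convergence.

We know of no other proof under the hypotheses of [2], where $\nabla f$ is only bounded and continuous. Tang, Zhang and Zhou [10] identify the value function through viscosity solutions, for locally Lipschitz coefficients. Gu, Guo and Zhang [3] prove a verification theorem for a particular potential, using elliptic regularity to obtain a locally Lipschitz feedback.

The aim of this paper is to prove the theorem from two observations. First, a sum of hyperbolic cosines is a supersolution for *all* temperatures at once, and it outgrows every polynomial. This disposes of the boundary term in Itô's formula, and the integrands that remain are nonnegative. Second, the noise coefficient is a *scalar*, so a change of clock removes it.

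We stress that the tools are classical, and that our contribution is to show that they suffice. Lyapunov functions at exit times go back to Khasminskii [6], and a quadratic barrier plays a similar role in the comparison principle of [10]. Solving equations by changes of time and measure is textbook material [9, Chapter IX]. Writing the excess cost as a relative entropy is known in discrete time [8] and underlies the performance difference formulas of [7, 13]. The closest statement is [4, Theorem 3.1 and Corollary 3.1], for a finite horizon and uncontrolled noise. That statement assumes the integrability and admissibility that have to be dealt with here.

Section 2 states the problem, and Section 3 contains the entire proof. Section 4 is a supplement on a stricter reading of admissibility than the one checked in [2]. Section 5 concludes.

## 2. Problem Background and Formulation

### 2.1. The exploratory control problem

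Fix $\rho,\lambda>0$. We work under the hypotheses of [2].

**Assumption 2.1.** The temperature range is $U=[a,1]$ with $0<a<1$. The function $f:\mathbb R^d\to[0,\infty)$ is $C^1$, and $|\nabla f|\le M$ for some constant $M$.

Let $\mathcal P(U)$ be the set of probability densities on $U$, and write
$$
m(\mu)=\int_U u\,\mu(u)\,du,\qquad H(\mu)=\int_U\mu\ln\mu\,du,\qquad \mathrm{KL}(\mu\|\nu)=\int_U\mu\ln\frac{\mu}{\nu}\,du .
$$
By Jensen's inequality, $\mathrm{KL}(\mu\|\nu)\in[0,\infty]$, and it vanishes exactly when $\mu=\nu$. In particular $H(\mu)\ge0$, since $H(\mu)$ is the divergence of $\mu$ from the uniform density on $[0,1]$.

A density-valued process $\pi$ drives the state through
$$
dX(t)=-\nabla f(X(t))\,dt+\sqrt{2m(\pi(t))}\,dW(t),\qquad X(0)=x, \tag{2.1}
$$
at the cost
$$
J(\pi,X)=\mathbb E\int_0^\infty e^{-\rho t}\big[f(X(t))+\lambda H(\pi(t))\big]dt\in[0,\infty].
$$

**Definition 2.2.** A *controlled pair* $(\pi,X)$ is defined on a filtered probability space satisfying the usual conditions and carrying a $d$-dimensional Brownian motion $W$. It is required that

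(i) $\pi(t)\in\mathcal P(U)$ a.s. for each $t$, and $\int_A\pi(t,u)\,du$ is progressively measurable for each Borel set $A\subset U$;

(ii) $X$ is a continuous adapted solution of (2.1).

The control is *admissible*, written $\pi\in\mathcal A(x)$, if in addition

(iii) all solutions of the state equation on that space have the same law.

For a control generated by a feedback law, the state equation in (iii) is the closed-loop equation, as in [2, Section 3.2] and [10, Section 2.2]. The value function is $V_\lambda(x)=\inf_{\pi\in\mathcal A(x)}J(\pi,X)$.

### 2.2. The HJB equation

With the discounted generator
$$
\mathcal L^\mu\varphi=m(\mu)\Delta\varphi-\nabla f\cdot\nabla\varphi-\rho\varphi ,
$$
the HJB equation of [2] reads
$$
\inf_{\mu\in\mathcal P(U)}\big\{\mathcal L^\mu v(y)+f(y)+\lambda H(\mu)\big\}=0,\qquad y\in\mathbb R^d. \tag{2.2}
$$

## 3. Verification of the Optimal Temperature Control

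### 3.1. The feedback law

Let $v\in C^2(\mathbb R^d)$ solve (2.2), and define the truncated exponential density
$$
\bar\pi_y(u)=\frac{e^{-u\Delta v(y)/\lambda}}{Z(y)},\qquad Z(y)=\int_Ue^{-u\Delta v(y)/\lambda}\,du .
$$
Then $\lambda\mathrm{KL}(\mu\|\bar\pi_y)=\lambda H(\mu)+m(\mu)\Delta v(y)+\lambda\ln Z(y)$. This differs from the expression in braces in (2.2) by a finite quantity independent of $\mu$. Both have infimum zero, so they are equal:
$$
\mathcal L^\mu v(y)+f(y)+\lambda H(\mu)=\lambda\,\mathrm{KL}(\mu\|\bar\pi_y)\qquad\text{for all }\mu,\ y. \tag{3.1}
$$

### 3.2. Admissibility and optimality

The feedback $\bar\pi$ turns (2.1) into
$$
dX^*=-\nabla f(X^*)\,dt+h(X^*)\,dW,\qquad X^*(0)=x, \tag{3.2}
$$
where $h(y)=\sqrt{2m(\bar\pi_y)}$ is continuous with values in $[\sqrt{2a},\sqrt2]$. Given a weak solution $X^*$, put $\pi^*(t)=\bar\pi_{X^*(t)}$.

**Theorem 3.1.** *Let $v\in C^2(\mathbb R^d)$ be a solution of (2.2) with polynomial growth. Then $v=V_\lambda$, and $\pi^*$ is admissible and optimal. Moreover, every controlled pair satisfies*
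$$
J(\pi,X)=v(x)+\lambda\,\mathbb E\int_0^\infty e^{-\rho t}\,\mathrm{KL}\big(\pi(t)\,\|\,\bar\pi_{X(t)}\big)\,dt. \tag{3.3}
$$

We need one lemma. It uses the standard consequence of Girsanov's theorem that, for bounded Borel $b$, the equation $dY=b(Y)\,dt+dW$, $Y(0)=x$, has a weak solution that is unique in law [5, Section 5.3.B].

**Lemma 3.2.** *Equation (3.2) has a weak solution, unique in law. Hence $\pi^*\in\mathcal A(x)$.*

**Proof.** Let $X$ solve $dX=b(X)\,dt+\sigma(X)\,dW$ with scalar $\sigma$, and let $\psi$ be a continuous function lying between two positive constants. Let $T$ be the inverse of $t\mapsto\int_0^t\psi(X)^{-2}dr$, and put $Y=X\circ T$. Then $T(s)=\int_0^s\psi(Y)^2dr$.

The continuous local martingale $B(s)=\int_0^{T(s)}\psi(X)^{-1}dW$ has covariation $sI$. By Lévy's theorem it is a Brownian motion in the time-changed filtration, and
$$
dY=(\psi^2b)(Y)\,ds+(\psi\sigma)(Y)\,dB .
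$$
The map $X\mapsto Y$ is a measurable map of paths. By the formula for $T$, the same construction with $1/\psi$ inverts it.

Taking $\psi=1/h$ and $\psi=h$ therefore gives a bijection between the laws of solutions of (3.2) and those of $dY=-(h^{-2}\nabla f)(Y)\,ds+dB$, $Y(0)=x$. This last drift is bounded, so there is exactly one such law. ∎

**Proof of Theorem 3.1.** Fix a controlled pair. For $R>|x|$ let $\tau_R=\inf\{t:|X(t)|=R\}$. For any $\varphi\in C^2$, Itô's formula gives
$$
\Gamma_R(\varphi):=\mathbb E\big[e^{-\rho\tau_R}\varphi(X(\tau_R));\,\tau_R<\infty\big]
=\varphi(x)+\mathbb E\int_0^{\tau_R}e^{-\rho t}\mathcal L^{\pi(t)}\varphi(X(t))\,dt. \tag{3.4}
$$
Indeed, before $\tau_R$ both $e^{-\rho t}\varphi(X(t))$ and the integrands in Itô's formula are bounded by a constant times $e^{-\rho t}$. So the stochastic integral is an $L^2$-bounded martingale, and every term in (3.4) is finite.

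We apply (3.4) twice. First take
$$
w(y)=\sum_{i=1}^d\cosh(\gamma y_i),\qquad\text{where }\gamma>0\text{ and }\gamma^2+M\gamma\le\rho .
$$
Since $\Delta w=\gamma^2w$, $|\nabla w|\le\gamma w$ and $m(\mu)\le 1$, we have $\mathcal L^\mu w\le0$ for every $\mu$. Thus $\Gamma_R(w)\le w(x)$. As $w(y)\ge\frac12e^{\gamma|y|/\sqrt d}$, it follows that
$$
|\Gamma_R(v)|\le w(x)\max_{|y|=R}\frac{|v(y)|}{w(y)}\longrightarrow0\qquad(R\to\infty). \tag{3.5}
$$

Next take $\varphi=v$. By (3.1),
$$
\Gamma_R(v)+\mathbb E\int_0^{\tau_R}e^{-\rho t}\big[f(X(t))+\lambda H(\pi(t))\big]dt
=v(x)+\lambda\,\mathbb E\int_0^{\tau_R}e^{-\rho t}\,\mathrm{KL}\big(\pi(t)\|\bar\pi_{X(t)}\big)dt .
$$
Both integrands are nonnegative, and $\tau_R\uparrow\infty$ because $X$ is continuous. Monotone convergence and (3.5) give (3.3), whether or not the cost is finite.

The last term of (3.3) is nonnegative. It vanishes for $\pi^*$, which is admissible by Lemma 3.2. Hence $V_\lambda(x)=v(x)=J(\pi^*,X^*)$. ∎

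**Remark 3.3 (Growth and uniqueness).** Polynomial growth was used only in (3.5), so $v=o(w)$ at infinity is enough. Also, by (3.3), any optimal control satisfies $\pi(t)=\bar\pi_{X(t)}$ for almost every $(t,\omega)$. Its state then solves (3.2), so the optimal state is unique in law.

**Remark 3.4 (The sign of $f$).** The condition $f\ge0$ can be dropped. Choose $\gamma^2+M\gamma\le\rho/2$. Then (3.4) gives $\mathbb E\int_0^\infty e^{-\rho t}w(X(t))\,dt\le2w(x)/\rho$. Since $|f|/w$ is bounded, the term containing $f$ passes to the limit by dominated convergence.

## 4. Strict Admissibility and an Example

This section is not used in the proof above. Call a control *strictly admissible* if condition (iii) holds for (2.1) with the *process* $\pi$ held fixed, even when that process came from a feedback law.

If $\nabla f$ is locally Lipschitz, Gronwall's inequality shows that $\pi^*$ is strictly admissible, and the distinction is immaterial. For general $f$, we show that the strict reading leaves the identity $v=V_\lambda$ intact but can exclude $\pi^*$. So the assertion about $\pi^*$ has to be understood in the closed-loop sense, which is the sense verified in [2].

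Put $\Phi(q)=-\lambda\ln\int_Ue^{-uq/\lambda}du$. Differentiation gives $a<\Phi'<1$ and $\Phi''<0$. Equation (2.2) is equivalent to
$$
\Phi(\Delta v)=\rho v+\nabla f\cdot\nabla v-f. \tag{4.1}
$$
For $p=\Delta v(z)$ and $q=\Delta v(y)$,
$$
\lambda\,\mathrm{KL}(\bar\pi_z\|\bar\pi_y)=\Phi(p)+\Phi'(p)(q-p)-\Phi(q). \tag{4.2}
$$
This is at most $|q-p|$. For $p,q$ in a bounded set, it is at least a positive multiple of $(q-p)^2$.

**Proposition 4.1.** *For $v$ as in Theorem 3.1, the infimum of $J$ over strictly admissible controls is $v(x)$.*

**Proof.** We use Veretennikov's theorem [11]: an equation with bounded Borel drift and constant nondegenerate noise has a strong, pathwise unique solution.

Fix $\varepsilon>0$ and $t_0=0$. From time $t_j$, use the density $\bar\pi_{X(t_j)}$ until the first time $t_{j+1}$ at which $\Delta v(X)$ differs from $q_j=\Delta v(X(t_j))$ by $\varepsilon$. The noise coefficient on this stage depends only on $q_j$, which lies in the countable set $q_0+\varepsilon\mathbb Z$. Conditioning on $q_j$, the theorem constructs $X$ stage by stage. It also shows that any solution driven by the same control process agrees with $X$ on each stage.

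If $t_j$ had a finite limit, then $X(t_j)$ would converge, since the coefficients are bounded. This contradicts $|q_{j+1}-q_j|=\varepsilon$. So the control is defined for all time and is strictly admissible. By (3.3) and (4.2), its cost is at most $v(x)+\varepsilon/\rho$. The lower bound is (3.3). ∎

**Proposition 4.2.** *For $d=1$ there are $f$ satisfying Assumption 2.1, a bounded $C^2$ solution $v$ of (2.2), and a point $x$, such that $\pi^*$ is not strictly admissible on any probability space.*

**Proof.** *Step 1: the example.* Take the Weierstrass function $g(y)=\sum_{n\ge1}N^{-n/4}\sin(N^ny)$, with $N$ a large integer. On an interval of length $2\pi N^{-n}$, the $n$th term oscillates by $2N^{-n/4}$, and all the others together by $O(N^{-1/4})N^{-n/4}$. Hence there are $c_1,c_2>0$ with
$$
c_1|I|^{1/4}\le\operatorname{osc}_I g\le c_2|I|^{1/4}\qquad\text{for all intervals with }|I|\le1. \tag{4.3}
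$$
Let $f\ge0$ be a primitive of $g$. It is $2\pi$-periodic.

Equation (4.1) has the form $v''=F(y,v,v')$. Here $F$ is continuous, periodic in $y$ and Lipschitz in the other variables, and $F(y,-L,0)\le0\le F(y,L,0)$ for large $L$. Every such equation has a periodic $C^2$ solution, by the theorem on lower and upper solutions [1, Chapter I]. This solution $v$ is not constant, because $f$ is not. Choose $x$ and $r>0$ with $v'>0$ on $[x-2r,x+2r]$.

Write $X=X^*$. For $\varepsilon\ge0$ let $D^\varepsilon$ be the pathwise maximal solution of
$$
\dot D=g(X)-g(X+D),\qquad D(0)=\varepsilon .
$$
It is adapted, being the limit of the solutions for Lipschitz right-hand sides decreasing to this one. By maximality, $D^\varepsilon\ge0$, and $D^\varepsilon\downarrow D^0$ locally uniformly as $\varepsilon\downarrow0$. The process $Y=X+D^\varepsilon$ solves (2.1) from $x+\varepsilon$ with the fixed control $\pi^*$.

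Suppose that $\pi^*$ is strictly admissible. Then $X+D^0$ and $X$ have the same law, so $D^0\equiv0$. Take $0<\varepsilon<\delta<r$ with $\delta$ small, write $D=D^\varepsilon$, and set
$$
\theta=1\wedge\inf\{t:|X(t)-x|=r\text{ or }D(t)=\delta\},\qquad Q=\frac{|g(Y)-g(X)|^2}{\sqrt D},
$$
with $Q=0$ where $D=0$. By (4.3), $Q$ is bounded. Below, $c$ and $C$ are positive constants independent of $\varepsilon$ and $\delta$.

*Step 2: an upper bound.* In the spirit of Zvonkin [14], we use $v$ as a change of variable. On $[0,\theta]$ the process $S=v(Y)-v(X)$ lies between $cD$ and $CD$. Put $\kappa=\lambda\mathrm{KL}(\bar\pi_X\|\bar\pi_Y)$. By Itô's formula and (3.1),
$$
\begin{aligned}
dS&=\big(\kappa+\rho S-f(Y)+f(X)\big)dt+h(X)\big(v'(Y)-v'(X)\big)dW\\
&=(\kappa+\alpha S)\,dt+\beta S\,dW,
\end{aligned}
$$
where $|\alpha|,|\beta|\le C$. Since $\kappa\ge0$ and $S(0)>0$, variation of constants gives $S>0$ on $[0,\theta]$. Itô's formula for $\sqrt S$ then yields $\mathbb E\int_0^\theta\kappa S^{-1/2}dt\le C\sqrt\delta$.

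Subtracting (4.1) at $X$ from (4.1) at $Y$, and using $v'\ge c$ and (4.2), we get
$$
|g(Y)-g(X)|^2\le C\big(|v''(Y)-v''(X)|^2+D^2\big)\le C(\kappa+D^2).
$$
Therefore
$$
\mathbb E\int_0^\theta Q\,dt\le C\sqrt\delta. \tag{4.4}
$$

*Step 3: a lower bound.* Fix an integer $K$ with $c_1K^{1/4}>1+2c_2$. Let $s\le\theta$ be a stopping time, and put $\eta=D(s)\in(0,\delta]$. There is a least $j\in\{0,\dots,K-1\}$ such that $z=X(s)+j\eta$ satisfies
$$
|g(z+\eta)-g(z)|\ge\eta^{1/4}/K .
$$
Otherwise $g$ would oscillate by at most $(1+2c_2)\eta^{1/4}$ on $[X(s),X(s)+K\eta]$, contrary to (4.3).

On $[s,s+\eta^2]$ we have $|D-\eta|\le C\eta^2$. So by (4.3) there is a constant $\zeta>0$ such that, for small $\delta$, we have $Q\ge c$ on this time interval whenever $|X-z|\le2\zeta\eta$.

By the Dambis–Dubins–Schwarz theorem,
$$
\eta^{-1}\big(X(s+\eta^2t)-X(s)\big)=B(A(t))+O(\eta),\qquad 0\le t\le1,
$$
where $B$ is a Brownian motion independent of $\mathcal F_s$, $A(0)=0$ and $2a\le A'\le2$. Hence, for small $\delta$,
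$$
\mathbb E\Big[\int_s^{s+\eta^2}Q\,dt\,\Big|\,\mathcal F_s\Big]\ge c\eta^2\min_{0\le i<K}\int_0^{2a}\mathbb P\big(|B(u)-i|\le\zeta\big)\,du\ge c\eta^2. \tag{4.5}
$$

*Step 4: the contradiction.* Let $s_0=0$ and $s_{i+1}=\theta\wedge(s_i+D(s_i)^2)$. The intervals $[s_i,s_i+D(s_i)^2)$ with $s_i<\theta$ are disjoint and lie in $[0,\theta+\delta^2]$. They cover $[0,\theta)$, because $D$ has a positive minimum on $[0,\theta]$. Summing (4.5) over them and using (4.4) gives
$$
c\,\mathbb E\theta\le\mathbb E\int_0^\theta Q\,dt+C\delta^2\le C\sqrt\delta .
$$
Since $D^0\equiv0$, as $\varepsilon\downarrow0$ the time $\theta$ tends to $1\wedge\inf\{t:|X(t)-x|=r\}$. This limit is positive and does not depend on $\delta$. Letting $\delta\downarrow0$ gives a contradiction. ∎

## 5. Conclusion

The verification theorem of [2] follows from the pointwise identity (3.1), one supersolution and one change of clock. The proof needs no moment estimates, no separate treatment of infinite entropy and no general well-posedness theory for nondegenerate diffusions. Like the original theorem, it takes the classical solution of the HJB equation as given. The change of clock relies on the temperature being a scalar, so a matrix-valued temperature would require a different argument for admissibility.
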